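# A Tail Threshold for Confidence Corridors That Treat Sparse Gaussian Functional Data as Independent

Claude

*Autonomous unpublished manuscript*

Zheng, Yang, and Härdle (2014) showed that a simultaneous confidence corridor (SCC) for the mean of sparse functional data may be computed as though all measurements were independent, provided that the number $N$ of measurements per subject has an exponential tail. We determine how far this proviso can be relaxed. For Gaussian trajectories, standard smoothness conditions, and any law of $N$ with finite mean, we find the asymptotic coverage of their corridor. With a bandwidth of the order they recommend, the coverage is nominal if and only if $\mathrm P(N>t)=o(t^{-5/3})$. We then prove that no method that ignores subject labels can lower the exponent $5/3$ at comparable width. Suppose that the trajectories are smooth and Gaussian of finite rank $d$, the errors are Gaussian, and $\mathrm P(N=k)\asymp k^{-1-\nu}$ with $1<\nu<2$. Every such corridor that is valid over the means with a given bound on the second derivative has half-width at least of order
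$$(\log n/n)^{2/5}+n^{-(1-1/\nu)}(\log n)^{-d(2-\nu)/(4\nu)},$$
even if everything but the mean is known. This order is attained when $d=1$, and when $d=2$ under a Wronskian condition. With labels, the second term disappears.

KEY WORDS: Deconvolution; Extreme value; Heavy-tailed cluster size; Minimax lower bound; Moment matching; Working independence.

## 1. INTRODUCTION

Sparse functional data consist of a few noisy measurements on each of $n$ random curves. A convenient way to estimate the mean curve is to pool the measurements and smooth the scatterplot. Ma, Yang, and Carroll (2012) built a piecewise constant simultaneous confidence corridor (SCC) in this way. Zheng, Yang, and Härdle (2014, hereafter ZYH) obtained a smooth one of width $n^{-2/5}\log n$. They showed that the standard error and Gumbel quantile for independent data remain correct, so their corridor can be drawn without knowing which subject produced which point.

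This conclusion rests on their Assumption (A3), under which the numbers $N_i$ of measurements have an exponential tail. In observational records, a few subjects may contribute far more than the rest. How heavy a tail does the ZYH corridor tolerate? When it fails, can another analysis of the same scatterplot succeed?

Unequal numbers of measurements have been studied from several directions. Zhang and Wang (2016) showed how $\sum N_i^2$ governs the pointwise behavior of the pooled smoother, and Cai and Hu (2024) treated simultaneous inference from sparse to dense designs. Minimax rates for the mean were given by Cai and Yuan (2011), Berger, Hermann, and Holzmann (2023), and Kassi and Patilea (2025). In those experiments the labels are observed. Chiang, Sasaki, and Wang (2023) and Yomakou, Taamouti, and Tsyawo (2026) studied the failure and repair of conventional inference when some clusters are very large, and Kojevnikov and Song (2021) proved impossibility results for large clusters with unknown dependence.

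Lost labels are the subject of work on broken samples and permutation mixtures (Bai and Hsing 2005; Han and Niles-Weed 2024; Jiao, Wu, and Xu 2025). That work compares shuffled data with independent data. We know of no earlier result on the loss of estimation accuracy when the labels of heavy-tailed clusters are discarded.

We first compute the coverage of the ZYH corridor for every law of $N_i$ with finite mean. Large subjects add a smooth random curve to the estimation error, which shifts the Gumbel limit by a random amount. The mechanism is that of Mittal and Ylvisaker (1975), and it gives the tail index $5/3$.

Our main result is that this index limits every method based on the scatterplot. This does not follow from the failure of the smoother. When the model is known, a large subject leaves a recognizable trace in the scatterplot, and one may try to find and subtract it. We show that this does help, but in Gaussian models of finite rank it gains at most a power of $\log n$. We find the exact power for rank one and for nondegenerate models of rank two.

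Section 2 sets up the model and Section 3 states the results. Section 4 constructs an estimator that attains the lower bound, Section 5 gives an example, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. MODEL AND METHODOLOGY

The observations are
$$Y_{ij}=m(X_{ij})+Z_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\qquad Z_i=\sum_{k\ge1}\xi_{ik}\phi_k, \tag{2.1}$$
for $1\le j\le N_i$ and $1\le i\le n$. The times $X_{ij}$ have density $f$ on $[0,1]$. Put $\sigma_Y^2=\sigma^2+\sum_k\phi_k^2$ and $M=\sum_iN_i$. We often write a single index $t$ for the pair $(i,j)$.

Let $\widehat m(x)=\sum_tw_t(x)Y_t$ be the local linear estimator computed from all $M$ points, with kernel $K$ and bandwidth $h$. Its equivalent kernel is
$$K_x^*(u)=(1,0)\,\mathbf S_x^{-1}(1,u)^{\mathsf T}K(u),\qquad \mathbf S_x=\int(1,u)^{\mathsf T}(1,u)K(u)\,du .$$
This integral and the norm $\|K_x^*\|_2$ are taken over $\{u:x+hu\in[0,1]\}$. On $[h,1-h]$ one has $K_x^*=K$.

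The ZYH corridor, in its form for independent data, is
$$\widehat m(x)\pm\sigma_{\rm IID}(x)Q_h,\qquad \sigma_{\rm IID}^2(x)=\frac{\|K_x^*\|_2^2\,\sigma_Y^2(x)}{Mhf(x)}, \tag{2.2}$$
where $a_h=\sqrt{2\log(1/h)}$ and
$$Q_h=a_h+a_h^{-1}\Big[\log\frac{\|K'\|_2}{2\pi\|K\|_2}-\log\Big\{-\tfrac12\log(1-\alpha)\Big\}\Big].$$
We use the true $f$ and $\sigma_Y$, as in their theorem, and $M$ in place of $n\mathrm EN_1$, as in their implementation.

A procedure is called *label-free* if it depends on the data only through the scatterplot
$$\Xi=\sum_t\delta_{(X_t,Y_t)}.$$
It may use $n$ and every feature of the model other than $m$, including the law of $N_1$. The corridor (2.2) is label-free. So is any method for independent regression data that is invariant under reordering of the sample.

## 3. MAIN RESULTS

The assumptions are numbered to match those of ZYH.

- (A1) $m\in C^2[0,1]$.
- (A2) The functions $f$, $\sigma$, and $\sigma_Y$ are Lipschitz and positive on $[0,1]$. The $\phi_k$ are continuous, and $0<\sum_k\|\phi_k\|_\infty<\infty$.
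- (A3) The families $(N_i)$, $(X_{ij})$, $(\xi_{ik})$, and $(\varepsilon_{ij})$ are independent, and each is iid. The $\xi_{ik}$ are standard normal. The $N_i$ are positive integers with $\mathrm EN_1<\infty$.
- (A4) $\mathrm E\varepsilon_{11}=0$, $\mathrm E\varepsilon_{11}^2=1$, and $\mathrm E\varepsilon_{11}^4<\infty$.
- (A5) The bandwidth is nonrandom, $nh^4\to\infty$, and $nh^5\log n\to0$.
- (A6) $K$ is a symmetric density that vanishes outside $[-1,1]$ and is Lipschitz on $\mathbb R$.

The essential change is that $N_1$ needs only a finite mean. Define
$$V_n=a_h^2\,h\,\frac{\sum_iN_i^2}{M},\qquad \zeta=\frac{Z_1\sqrt f}{\|K\|_2\,\sigma_Y},\qquad \Psi(v)=\mathrm E\Big[(1-\alpha)^{\int_0^1\cosh\{\sqrt v\,\zeta(x)\}dx}\Big].$$
Almost surely $\zeta$ is continuous and not identically zero. Hence $\Psi$ is continuous and decreases strictly from $\Psi(0)=1-\alpha$ to $\Psi(\infty)=0$.

**Theorem 3.1.** Under (A1)–(A6), for $\alpha\in(0,1)$, the corridor (2.2) contains $m$ on all of $[0,1]$ with probability $\mathrm E\Psi(V_n)+o(1)$. This probability tends to $1-\alpha$ if and only if
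$$\mathrm E\min\{n,\;N_1^2\,h\log n\}\to0. \tag{3.1}$$

The bandwidth recommended by ZYH has order $n^{-1/5}/\log n$.

**Corollary 3.1.** Assume (A1)–(A6) and $h\asymp n^{-1/5}/\log n$. The coverage of (2.2) tends to $1-\alpha$ if and only if $t^{5/3}\mathrm P(N_1>t)\to0$. It tends to zero if $t^{5/3}\mathrm P(N_1>t)\to\infty$.

Thus the corridor survives some laws of infinite variance, although the variance formula (3.4) of ZYH is then infinite.

For the lower bound we restrict the model. A lower bound in the restricted model holds in any class that contains it.

- (B1) The errors are standard normal. For some $d\ge1$, the functions $\phi_1,\dots,\phi_d\in C^2[0,1]$ are linearly independent, and $\phi_k=0$ for $k>d$.
- (B2) For some $\nu\in(1,2)$, the sequence $k^{1+\nu}\mathrm P(N_1=k)$, $k\ge1$, is bounded away from zero and infinity.

Write $\phi=(\phi_1,\dots,\phi_d)$, $\xi_i=(\xi_{i1},\dots,\xi_{id})$, and
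$$\rho_n=(\log n/n)^{2/5},\qquad r_n=n^{-(1-1/\nu)}(\log n)^{-d(2-\nu)/(4\nu)}.$$

**Theorem 3.2.** Assume (A2), (A3), (B1), and (B2), and let $\mathcal L_m$ be the law of $\Xi$ when the mean is $m$. There is a constant $C$ such that, for every $b>0$, the total variation distance satisfies
$$\limsup_{n\to\infty}\mathrm{TV}(\mathcal L_0,\mathcal L_{br_n\phi_1})\le Cb .$$

Consider any label-free corridor, possibly of random and varying width, with coverage at least $1-\alpha$ at these two means. Under $m=0$ it contains both curves with probability at least $1-2\alpha-Cb-o(1)$. On that event its width is at least $br_n|\phi_1(x)|$ at every $x$.

The matching upper bound needs one more condition.

- (B3) There is $B<\infty$ such that $\sup_{|u|=1}P(u)^2\le B^{2k}\,\mathrm E\,P(\phi(X_{11}))^2$ for every $k$ and every homogeneous polynomial $P$ of degree $k$ on $\mathbb R^d$.

**Proposition 3.1.** Under (A2) and (B1), condition (B3) holds if $d=1$. It also holds if $d=2$ and the Wronskian $\phi_1\phi_2'-\phi_1'\phi_2$ is not identically zero.

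Fix $L>0$ and $\alpha\in(0,1/2)$. Let $w_n^*$ be the infimum of the numbers $w$ for which some label-free estimator $\widetilde m$ satisfies
$$\inf_{\|m''\|_\infty\le L}\mathrm P_m\{\|\widetilde m-m\|_\infty\le w\}\ge1-\alpha .$$
Define $w_n^{\rm lab}$ in the same way for estimators that may use the labels.

**Theorem 3.3.** Assume (A2), (A3), (B1), and (B2).

(a) One has $w_n^{\rm lab}\asymp\rho_n$ and, for positive constants $c,C$ and all large $n$,
$$c(\rho_n+r_n)\le w_n^*\le C(\rho_n+n^{-(1-1/\nu)}).$$

(b) If (B3) also holds, then $w_n^*\asymp\rho_n+r_n$.

In each of these models, therefore, the labels can be discarded without loss in rate exactly when $\nu\ge5/3$. For $\nu<5/3$, every valid label-free corridor is wider than $n^{-2/5}$ by a power of $n$.

## 4. IMPLEMENTATION

We now construct the estimator for Theorem 3.3(b). Let $\bar\xi=M^{-1}\sum_iN_i\xi_i$. The pooled smoother estimates $m+\langle\bar\xi,\phi\rangle$ at rate $\rho_n$, so the task is to estimate $\bar\xi$ without labels.

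*Step 1.* Compute $\widehat m$ with $h=(\log n/n)^{1/5}$ and a kernel satisfying (A6). If $\nu\ge5/3$, take $\widetilde m=\widehat m$ and stop. Otherwise form the residuals $\widehat e_t=Y_t-\widehat m(X_t)$.

*Step 2.* By (B3) and the Riesz theorem, for each $k\ge0$ and unit vector $u$ there is a function $b_{k,u}$ with
$$\mathrm E\,b_{k,u}(X_{11})\langle z,\phi(X_{11})\rangle^k=\langle z,u\rangle^k\quad(z\in\mathbb R^d),\qquad \mathrm E\,b_{k,u}(X_{11})^2\le B^{2k}. \tag{4.1}$$
We take the solution of least norm, which is continuous in $u$. Put $\mathcal H_k(e,x)=\mathrm E\{e+\mathrm i\sigma(x)G\}^k$, with $G$ standard normal, and define
$$\widehat\varphi(\omega)=\sum_{k\ge0}\frac{(\mathrm i|\omega|)^k}{k!}\,\frac1M\sum_tb_{k,\omega/|\omega|}(X_t)\,\mathcal H_k(\widehat e_t,X_t). \tag{4.2}$$
This estimates $\varphi_n(\omega)=M^{-1}\sum_iN_i\exp(\mathrm i\langle\omega,\xi_i-\bar\xi\rangle)$.

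*Step 3.* Let $J=\lfloor c_0\sqrt{\log n}\rfloor$ for a small constant $c_0$, and let $c_1,\dots,c_{J^d}$ be the points of $J^{-1}\mathbb Z^d\cap[1,2)^d$. Fix a real Schwartz function $\psi$ with integral one and Fourier transform supported in the unit ball. With $R$ denoting reflection of the first coordinate, put
$$g_j(z)=\psi\{J(z-c_j)\}-\psi\{J(Rz-c_j)\}=\int\widehat g_j(\omega)e^{\mathrm i\langle\omega,z\rangle}d\omega,$$
$$T_j=\mathrm{Re}\int\widehat g_j(\omega)\widehat\varphi(\omega)\,d\omega,\qquad \kappa_j=\mathrm E\,\partial_1g_j(\xi_1).$$

*Step 4.* With $s=(n/J^d)^{1/\nu}$, let $\widehat\theta_1$ solve
$$\sum_j\arctan\{M(T_j+\kappa_j\theta)/s\}=0. \tag{4.3}$$
Obtain $\widehat\theta_2,\dots,\widehat\theta_d$ by reflecting the other coordinates, and set $\widetilde m=\widehat m-\langle\widehat\theta,\phi\rangle$. Any quantity that is undefined is set to zero.

The polynomials $\mathcal H_k$ are the usual unbiased estimators of powers of a normal mean (Stefanski 1989). The frequency limit $\sqrt{\log n}$ is familiar from Gaussian deconvolution (Carroll and Hall 1988). Step 4 gains accuracy because a very large subject corrupts only a few of the $T_j$. An analogous gain occurs in estimating the drift of a discretely observed stable process (Masuda 2009).

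## 5. AN EXAMPLE

The first simulation design of ZYH has uniform times, Gaussian errors, and
$$\phi_1(x)=-0.4\cos\{\pi(x-1/2)\},\qquad\phi_2(x)=0.1\sin\{\pi(x-1/2)\}.$$
Its Wronskian is $-0.04\pi$, so (B1) and (B3) hold with $d=2$. Keep this design, but let $\mathrm P(N_1=k)$ be proportional to $k^{-1-\nu}$ and take $h\asymp n^{-1/5}/\log n$. Table 1 follows from Section 3. For its middle row, note that $V_n$ is bounded away from zero and infinity in probability when $\nu=5/3$.

Table 1. Asymptotic coverage of (2.2) and orders of the optimal half-widths

| Tail index | Coverage of (2.2) | Without labels | With labels |
|---|---|---|---|
| $5/3<\nu<2$ | tends to $1-\alpha$ | $\rho_n$ | $\rho_n$ |
| $\nu=5/3$ | stays away from $0$ and $1-\alpha$ | $\rho_n$ | $\rho_n$ |
| $1<\nu<5/3$ | tends to $0$ | $n^{-(1-1/\nu)}(\log n)^{-(2-\nu)/(2\nu)}$ | $\rho_n$ |

At $\nu=3/2$, for instance, the best label-free half-width has exact order $n^{-1/3}(\log n)^{-1/6}$.

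## 6. DISCUSSION

The exponential tail assumed by ZYH can be weakened to $o(t^{-5/3})$ at their bandwidth. Below that index, a corridor of comparable width requires the labels, already in Gaussian models of finite rank. If the labels are available, keeping one measurement per subject restores the rate.

For $d\ge3$ we have not characterized (B3), and without it our bounds differ by a power of $\log n$. Theorem 3.1 allows infinite rank, but Theorem 3.2 does not. The lower bound also uses the smoothness of the Gaussian error density, and a known rough error law might permit a larger gain. Finally, the estimator of Section 4 serves to establish the rate. Its constants are not calibrated for practice.

## APPENDIX A

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large.

### A.1 Preliminaries

**Lemma A.1.** Let $\chi_1,\dots,\chi_M$ be independent centered vectors in $\mathbb R^p$, with $M\ge4$ and $p\ge3$.

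(a) [Chernozhukov, Chetverikov, and Kato 2015, Lemma 8]
$$\mathrm E\max_j\Big|\sum_t\chi_{tj}\Big|\le C\Big(\max_j\sum_t\mathrm E\chi_{tj}^2\,\log p\Big)^{1/2}+C\Big(\mathrm E\max_{t,j}\chi_{tj}^2\Big)^{1/2}\log p .$$

(b) [Chernozhukov, Chetverikov, and Kato 2017, Proposition 2.1; Chernozhukov et al. 2022, Proposition 2.1] Suppose that $A\ge1$, that $M^{-1}\sum_t\mathrm E|\chi_{tj}|^{2+k}\le A^k$ for $k=1,2$ and all $j$, and that $\mathrm E\max_j\chi_{tj}^4\le A^4$ for all $t$. Take a centered Gaussian vector with unit variances whose covariances differ from those of $M^{-1/2}\sum_t\chi_t$ by at most $\delta\le1/2$. The probabilities that the two vectors assign to any rectangle differ by at most
$$C\big[\{A^2M^{-1}\log^7(pM)\}^{1/6}+\{A^2M^{-1/2}\log^3(pM)\}^{1/3}+\delta^{1/2}\log p\big].$$

**Lemma A.2.** [Leadbetter, Lindgren, and Rootzén 1983, Chapter 8 and Section 11.1] Let a centered stationary Gaussian process have compactly supported covariance $1-\lambda t^2/2+o(t^2)$, with $\lambda>0$. Suppose that $T\to\infty$ and that the positive levels $u_\pm$ satisfy $T\sqrt\lambda\,e^{-u_\pm^2/2}/(2\pi)\to c_\pm<\infty$. The probability that the process stays in $[-u_-,u_+]$ on $[0,T]$ tends to $e^{-c_+-c_-}$. The probability that it stays below $u_+$ tends to $e^{-c_+}$.

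**Lemma A.3.** Let $\Pi_\lambda$ be a Poisson process with integrable intensity $\lambda$.

(a) $\mathrm{TV}(\Pi_\lambda,\Pi_{\lambda'})\le\|\lambda-\lambda'\|_1$.

(b) If $\lambda>0$ and $Y$ is an independent point with density $p$, then $\mathrm{TV}(\Pi_\lambda+\delta_Y,\Pi_{\lambda+p})\le\int p^2/\lambda$.

*Proof.* For (a), let the processes share a Poisson process of intensity $\min(\lambda,\lambda')$.

For (b), put $x=\int p^2/\lambda$. We may assume $x\le1$. Relative to $\Pi_\lambda$, the two laws have densities $L_1=\sum_y(p/\lambda)(y)$ and $L_2=e^{-1}\prod_y\{1+(p/\lambda)(y)\}$, where $y$ runs over the points. One has $\mathrm EL_1^2=\mathrm EL_1L_2=1+x$ and $\mathrm EL_2^2=e^x$. Hence $\mathrm E(L_1-L_2)^2=e^x-1-x\le x^2$. □

### A.2 Proof of Theorem 3.1

The proof has three parts.

(I) We split off the weighted average trajectory. Given the trajectories, the remainder is a sum of independent terms.

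(II) We approximate that remainder by a Gaussian process that does not depend on the trajectories.

(III) We treat the average trajectory as a drift in the extreme value limit.

Condition on a sequence $(N_i)$ with $M/n\to\mathrm EN_1$, which holds almost surely. Put
$$\tau_n=M^{-1}\Big(\sum_iN_i^2\Big)^{1/2},\qquad \bar Z=M^{-1}\sum_iN_iZ_i.$$
Then $\bar Z/\tau_n$ has the law of $Z_1$, and $V_n=a_h^2Mh\tau_n^2$. Define
$$e_{ij}=(Z_i-\bar Z)(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\qquad \eta_n(x)=\frac{\sum_tK_x^*\{(X_t-x)/h\}\,e_t}{\sqrt{Mhf(x)}\,\sigma_Y(x)\|K_x^*\|_2}.$$
By (A2) and Fernique's theorem, $\max_{i\le n}\|Z_i\|_\infty\le\log n$ with probability tending to one.

**Lemma A.4.** Assume (A1)–(A4), (A6), and $n^{-1/4}\le h\le n^{-1/6}$. Uniformly in $x$, one has $\sum_t|w_t(x)|=O_p(1)$, $\eta_n(x)=O_p(\sqrt{\log n})$, and
$$\widehat m(x)-m(x)=\sum_tw_t(x)\bar Z(X_t)+\sigma_{\rm IID}(x)\{\eta_n(x)+o_p(a_h^{-1})\}+O_p(h^2)\|m''\|_\infty. \tag{A.1}$$

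*Proof.* Put $u_t=(X_t-x)/h$. The times are iid, so Bernstein's inequality on a grid of mesh $n^{-2}$ gives, uniformly in $x$,
$$(Mh)^{-1}\sum_tK(u_t)(1,u_t)^{\mathsf T}(1,u_t)=f(x)\mathbf S_x+O_p\big(h+\sqrt{\log n/(nh)}\big). \tag{A.2}$$
The matrices $\mathbf S_x$ are uniformly positive definite. This bounds $\sum_t|w_t|$. It also bounds the bias, because the weights reproduce linear functions.

Given the trajectories, the terms $K(u_t)u_t^le_t$, for $l=0$ or $1$, are independent. Their means add to zero because $\sum_iN_i(Z_i-\bar Z)\equiv0$. Their second moments add to at most $Ch(M+\sum_iN_i\|Z_i\|_\infty^2)=O_p(nh)$. By (A4), $\max_t|e_t|$ has conditional $L^2$ norm $O_p(n^{1/4})$. Lemma A.1(a) on the grid, with the Lipschitz property of $K$, gives
$$\sup_x\Big|\sum_tK(u_t)u_t^le_t\Big|=O_p(\sqrt{nh\log n}).$$
This bounds $\eta_n$. Inverting (A.2) then gives (A.1). □

The paths of $Z_1$ are continuous, so
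$$\sup_x\Big|\sum_tw_t(x)\bar Z(X_t)-\bar Z(x)\Big|=o_p(\tau_n). \tag{A.3}$$
We show that the conditional coverage differs from $\Psi(V_n)$ by $o(1)$. Passing to subsequences, we may assume that $V_n\to v\in[0,\infty]$, and that $\tau_n>n^{-1/4}$ holds either always or never.

If $\tau_n>n^{-1/4}$, then $v=\infty$. By (A.1) and (A.3), $\|\widehat m-m-\bar Z\|_\infty=o_p(\tau_n)$, while the half-width of (2.2) is $o(\tau_n)$. The coverage therefore tends to $0=\Psi(\infty)$. From now on let $\tau_n\le n^{-1/4}$.

*Gaussian approximation.* With $\mathbb B$ a Brownian motion independent of the data, put
$$\eta(x)=\frac{1}{\sqrt h\,\|K_x^*\|_2}\int_0^1K_x^*\{(y-x)/h\}\,d\mathbb B(y).$$
Let $\widehat v=\sigma^2+M^{-1}\sum_iN_i(Z_i-\bar Z)^2$. Expanding $Z_i^2$ in the products $\phi_k\phi_l$ gives
$$\mathrm E\|\widehat v-\sigma_Y^2\|_\infty\le C\tau_n\Big(\sum_k\|\phi_k\|_\infty\Big)^2 .$$

Write $\eta_n=M^{-1/2}\sum_t\chi_t$, with each summand centered given the trajectories. Before centering, the average second moments are integrals of products of two equivalent kernels against $\widehat vf$. Centering changes them by $O_p(h\log^2n)$. Since $\sigma_Y^2f$ is Lipschitz, the conditional covariance of $\eta_n$ differs uniformly from the covariance of $\eta$ by $O_p(\tau_n+h\log^2n)$.

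Lemma A.1(b) applies on the grid of mesh $n^{-2}$, with $A=h^{-1/2}\log^4n$. The conditional law of $\eta_n$ and the law of $\eta$ thus agree on rectangles up to a uniform error $o_p(1)$.

Both processes vary by $o_p(a_h^{-1})$ between neighboring grid points. For $\eta_n$ this follows from the Lipschitz assumptions. For $\eta$ it follows from $\mathrm E\{\eta(x)-\eta(x')\}^2\le C|x-x'|^2/h^2$ and Dudley's inequality. The same bound shows that $\sup|\eta|=O_p(1)$ on $[0,h]\cup[1-h,1]$, so these strips do not affect the limits below.

*Extremes with a drift.* On $[h,1-h]$, the process $\eta$ is stationary with dependence range $2h$. For real $u$,
$$\frac{\|K'\|_2}{2\pi h\|K\|_2}\exp\{-(Q_h+u/a_h)^2/2\}\to-\tfrac12e^{-u}\log(1-\alpha).$$
Let $u_\pm$ be step functions. Delete intervals of length $2h$ around their jumps, on which $\sup|\eta|=O_p(1)$. Applying Lemma A.2 to the remaining independent pieces gives
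$$\mathrm P\{-Q_h-u_-/a_h\le\eta\le Q_h+u_+/a_h\text{ on }[0,1]\}\to(1-\alpha)^{\frac12\int(e^{-u_+}+e^{-u_-})}. \tag{A.4}$$
By monotonicity, (A.4) extends to continuous $u_\pm$, uniformly over compact subsets of $C[0,1]$.

Put $\zeta_n=\bar Z\sqrt f/(\tau_n\|K\|_2\sigma_Y)$. It is a function of the trajectories and has the law of $\zeta$. By (A.1) and (A.3), uniformly on $[h,1-h]$,
$$\frac{\widehat m-m}{\sigma_{\rm IID}}=\eta_n+\frac{\sqrt{V_n}\{\zeta_n+o_p(1)\}+o_p(1)}{a_h}.$$
On the boundary strips the drift is multiplied by a bounded factor.

If $v<\infty$, use (A.4) with $u_\pm=\mp\sqrt v\,\zeta_n$. The coverage tends to $\Psi(v)$.

If $v=\infty$, take a fine fixed partition of $[0,1]$ and a small $\delta>0$. With probability close to one, $|\zeta_n|\ge\delta$ throughout some interior interval of the partition. On that interval the drift has one sign and eventually exceeds any fixed multiple of $1/a_h$. The one-sided part of Lemma A.2 shows that the coverage tends to zero.

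Integrating over $(N_i)$ proves the coverage formula. Strict monotonicity of $\Psi$ shows that the limit is $1-\alpha$ exactly when $V_n\to0$ in probability. Since $a_h^2\asymp\log n$ and $M/n\to\mathrm EN_1$, this means that $\sum_iN_i^2h\log n/n\to0$ in probability. By Laplace transforms, the latter is equivalent to
$$n\mathrm E\{1-\exp(-N_1^2h\log n/n)\}\to0,$$
and hence to (3.1). □

*Proof of Corollary 3.1.* Condition (3.1) becomes $\mathrm E\min(n,N_1^2n^{-1/5})\to0$. This expectation equals $n^{-1/5}\int_0^{n^{3/5}}2t\,\mathrm P(N_1>t)\,dt$ and is at least $n\mathrm P(N_1>n^{3/5})$, which proves the equivalence. If $t^{5/3}\mathrm P(N_1>t)\to\infty$, then $n^{-3/5}\max_iN_i\to\infty$ in probability, and so $V_n\to\infty$ in probability. □

### A.3 Proof of Theorem 3.2

The argument has four steps.

(I) We couple the two models so that only a small fraction of the subjects differ. Among the others we find a reservoir of subjects whose measurements form Poisson processes with random weights.

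(II) The measurements of the differing subjects are replaced by Poisson processes.

(III) The difference between the two intensities is cancelled by changing the weights of a few large reservoir subjects.

(IV) We show that this change of weights is hard to detect.

Moment matching is a standard way to compare Gaussian mixtures (Ghosal and van der Vaart 2001; Wu and Yang 2020). The sampling inequality below follows the oscillation method for irregular sampling (Gröchenig 1992).

Put $\theta=br_n$. Constants do not depend on $b$. A measurement from a subject with score vector $z$ has, when $m=0$, the density $p_z(x,y)$ under which $X\sim f$ and $Y\mid X=x\sim\mathrm N(\langle z,\phi(x)\rangle,\sigma^2(x))$. The mean $\theta\phi_1$ is obtained by changing the score density from $\mu_0$, that of $\mathrm N(0,I_d)$, to $\mu_1$, that of $\mathrm N(\theta\mathbf e_1,I_d)$. With $\bar\mu=\max(\mu_0,\mu_1)$,
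$$|\mu_1-\mu_0|(z)\le\theta(1+|z|)\bar\mu(z). \tag{A.5}$$

Fix $\beta\in(2/\nu,2)$ and set
$$W(z)=e^{-\beta|z|^2/2},\qquad\gamma=\sup_x\frac{|\phi(x)|}{\sigma_Y(x)}\in(0,1),\qquad \ell=\Big\lceil\frac{\log n}{\log(1/\gamma)}\Big\rceil .$$
In this subsection $J=\lceil C_0\sqrt\ell\,\rceil$ for a large constant $C_0$. Tile $[-J,J)^d$ by $(2J^2)^d$ cubes $I$ of side $1/J$. For signed measures define the Hilbert seminorm
$$\|\Delta\|_*=\sup\Big\{\int q\,d\Delta:\ q\text{ a polynomial},\ \deg q\le\ell,\ \int q^2W\le1\Big\}.$$

**Lemma A.5.** If $C_0$ is large enough, the following hold.

(a) $\|\delta_z\|_*\le CJ^{d/2}W(z)^{-1/2}$ for all $z$.

(b) Given a finitely supported $\Delta$ and any points $z_I\in I$, there are numbers $a_I$ such that $\Delta-\sum_Ia_I\delta_{z_I}$ annihilates all polynomials of degree at most $\ell$, and
$$\sum_Ia_I^2/W(z_I)\le4J^{-d}\|\Delta\|_*^2. \tag{A.6}$$

*Proof.* The function $F=qW^{1/2}$ is a combination of dilated Hermite functions of total degree at most $\ell$. Their recurrence relations give
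$$\||z|F\|_2\le C\ell^{1/2}\|F\|_2,\qquad\|D^kF\|_2\le C\ell^{k/2}\|F\|_2\quad(1\le k\le d),$$
where $D^kF$ collects the derivatives of order $k$. On any cube $I$ of side $1/J$, the Sobolev and Poincaré inequalities give
$$\sup_{z,z'\in I}|F(z)-F(z')|^2\le CJ^d\sum_{k=1}^dJ^{-2k}\int_I|D^kF|^2 .$$
Some $z'\in I$ has $F(z')^2\le J^d\|F\|_2^2$. Hence $\sup F^2\le CJ^d\|F\|_2^2$, which is (a).

Now sum over the tiling, and use $|z|\ge J$ outside it:
$$\|F\|_2^2\le2J^{-d}\sum_IF(z_I)^2+C\sum_{k=1}^d(\ell/J^2)^k\|F\|_2^2 .$$
For large $C_0$ this yields $\|F\|_2^2\le4J^{-d}\sum_IF(z_I)^2$. The linear functional $(F(z_I))_I\mapsto\int q\,d\Delta$ is therefore well defined, with Euclidean norm at most $2J^{-d/2}\|\Delta\|_*$. Write its representing vector as $(a_IW(z_I)^{-1/2})_I$. □

**Lemma A.6.** If a finitely supported signed measure $\Gamma$ annihilates all polynomials of degree at most $\ell$, then
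$$\Big\|\int p_z\,\Gamma(dz)\Big\|_1\le\frac Cn\int e^{|z|^2/4}\,|\Gamma|(dz).$$

*Proof.* Let $H_k$ be the Hermite polynomials orthonormal under $\mathrm N(0,1)$. Fix $x$ and write $\phi(x)=|\phi(x)|u$ with $|u|=1$. By Mehler's formula, the conditional density of $Y$ relative to $\mathrm N(0,\sigma_Y^2(x))$ is
$$\sum_k\{|\phi(x)|/\sigma_Y(x)\}^kH_k(\langle z,u\rangle)H_k\{y/\sigma_Y(x)\}.$$
Integration against $\Gamma$ removes the terms with $k\le\ell$. For the others, use Cramér's inequality $|H_k(v)|\le Ce^{v^2/4}$, the bound $\mathrm E|H_k(G)|\le1$, and $\sum_{k>\ell}\gamma^k\le C/n$. □

*Step (I).* Let $U$ have density $2\sin^2(\pi u)$ on $[1,2]$. Independently, let $S$ take the value $2^l$, $l\ge0$, with probability proportional to $2^{-l\nu}$. The density of $SU$ is at most $C\lambda^{-1-\nu}$ on $[1,\infty)$. Evaluating a gamma integral gives
$$\mathrm P\{1+\mathrm{Poisson}(SU)=k\}\le Ck^{-1-\nu},\qquad k\ge1.$$
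By (B2), the law of $N_1$ is therefore a mixture in which $1+\mathrm{Poisson}(SU)$ has a fixed positive weight. Generate the $N_i$ from this mixture.

Independently, couple $\xi_i^0\sim\mu_0$ and $\xi_i^1\sim\mu_1$ maximally, and let $\mathcal D=\{i:\xi_i^0\ne\xi_i^1\}$. The *reservoir* $\mathcal R$ consists of the subjects outside $\mathcal D$ whose size came from the Poisson component. With probability tending to one, $|\mathcal R|\ge cn$. All expectations of error terms below are restricted to this event.

Given $\mathcal D$ and $\mathcal R$, the subjects are independent. The reservoir scores $\xi_i$ have density $\widetilde\mu$ proportional to $\min(\mu_0,\mu_1)$, independently of $(S_i,U_i)$. Given these variables, the measurements after the first of a subject $i\in\mathcal R$ form a Poisson process with intensity $S_iU_ip_{\xi_i}$.

The first measurements of the reservoir subjects, together with all measurements of subjects outside $\mathcal D\cup\mathcal R$, will be called the *common part*. It is the same in both models and is independent of $(U_i)_{i\in\mathcal R}$.

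Define $\Delta_k=\sum_{i\in\mathcal D}N_i\delta_{\xi_i^k}$ for $k=0,1$, and $\Delta=\Delta_1-\Delta_0$. The mean measures of $\Delta$ and $\Delta_0+\Delta_1$ have densities $n\mathrm EN_1(\mu_1-\mu_0)$ and $n\mathrm EN_1|\mu_1-\mu_0|$. We claim that
$$\mathrm E\|\Delta\|_*\le Cn\theta. \tag{A.7}$$

Since $\beta<2$, (A.5) and the Cauchy–Schwarz inequality give $\|\mathrm E\Delta\|_*\le Cn\theta$. Choose $p\in(1,2/\beta)$, so that $p<\nu$ and $\mathrm EN_1^p<\infty$. Independent centered Hilbert space vectors satisfy $\mathrm E\|\sum\chi_i\|^p\le C\sum\mathrm E\|\chi_i\|^p$. Lemma A.5(a) therefore gives
$$\mathrm E\|\Delta-\mathrm E\Delta\|_*^p\le CnJ^{dp/2}\int|\mu_1-\mu_0|\,W^{-p/2}\le Cn\theta J^{dp/2}.$$
The right side is $o\{(n\theta)^p\}$, because $n\theta$ grows like a power of $n$. This proves (A.7).

*Step (II).* Condition on all latent variables. Since $S_iU_i\ge1$, the scatterplot contains an independent Poisson component with intensity $\lambda=\sum_{i\in\mathcal R}p_{\xi_i}$.

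Let $n_z$ count the reservoir scores within distance one of $z$. For $|z-z'|\le1$,
$$\int p_z^2/p_{z'}=\mathrm E\exp\{\langle z-z',\phi(X_{11})\rangle^2/\sigma^2(X_{11})\}\le C.$$
Convexity of the reciprocal gives $\int p_z^2/\lambda\le C/n_z$. By Lemma A.3(b), replacing one point of density $p_z$ by a Poisson process of intensity $p_z$ costs at most $C/(1+n_z)$ in total variation.

The unit ball around $z$ has $\widetilde\mu$-mass at least $c\bar\mu(z)$. This is clear for $|z|\le1$. For $|z|>1$, use the ball of radius $1/4$ around $z-3z/(4|z|)$, on which $\min(\mu_0,\mu_1)\ge\bar\mu(z)$ once $\theta\le1/4$. As $n_z$ is conditionally binomial, the conditional mean of $1/(1+n_z)$ is at most $C\min[1,\{n\bar\mu(z)\}^{-1}]$.

Make this replacement for each measurement of each subject in $\mathcal D$, one at a time, in both models. By (A.5), the expected total cost is at most
$$C\theta\int(1+|z|)\min\{n\bar\mu(z),1\}\,dz\le C\theta(\log n)^{(d+1)/2}\to0 .$$
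In model $k$, the scatterplot now consists of the common part and a conditionally Poisson process with intensity
$$\lambda_k=\sum_{i\in\mathcal R}S_iU_ip_{\xi_i}+\int p_z\,\Delta_k(dz).$$

*Step (III).* Call a cube *occupied* if it contains a reservoir score. In an occupied cube $I$, select the subject with the largest $S_i$, breaking ties by index. Write $s_I$ for its value of $S_i$ and $z_I$ for its score. In an empty cube, put $s_I=0$ and draw $z_I$ independently from $\widetilde\mu(\cdot\mid I)$.

The selection depends only on the $S_i$ and on which cubes contain the scores. Given $\mathcal D$ and $\mathcal R$, the three objects $(s_I)$, $(z_I)$, and $\Delta$ are therefore independent.

Take $(a_I)$ from Lemma A.5(b). These numbers depend only on $\Delta$ and $(z_I)$. Put $\Gamma=\Delta-\sum_Ia_I\delta_{z_I}$.

Condition on the common part, on $\Delta_0$, $\Delta_1$, and $(z_I)$, and on the reservoir scores and scales. The square root of the density of $U$ has a derivative of $L^2$ norm $\pi$. The Hellinger distance between $U$ and $U+x$ is thus at most $\pi|x|$.

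Squared Hellinger distances are subadditive over products. We can therefore couple the vectors $(U_i)$ in the two models so that the selected $U_i$ in each occupied cube is larger by $a_I/s_I$ in model 0, and all other $U_i$ agree, except with probability at most
$$E_1=\pi\Big(\sum_{I\text{ occupied}}a_I^2/s_I^2\Big)^{1/2}.$$
When the coupling succeeds,
$$\lambda_1-\lambda_0=\sum_{I\text{ empty}}a_Ip_{z_I}+\int p_z\,\Gamma(dz).$$
By Lemmas A.3(a) and A.6, the conditional total variation distance is at most $E_1+E_2+E_3$, where
$$E_2=\sum_{I\text{ empty}}|a_I|,\qquad E_3=\frac Cn\int e^{|z|^2/4}\,|\Gamma|(dz).$$

*Step (IV).* On the tiling, $\widetilde\mu\asymp\mu_0$ because $\theta J\to0$. Also $\mu_0$ varies by a bounded factor within each cube. Put
$$n_I=n\int_I\mu_0\asymp nJ^{-d}e^{-|z_I|^2/2}.$$
Since $\mathrm P(S\ge x)\ge cx^{-\nu}$ for $x\ge1$, we have, given $\mathcal D$ and $\mathcal R$,
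$$\mathrm P(s_I<x)\le\exp(-cn_Ix^{-\nu}),\qquad x\ge1. \tag{A.8}$$

Using $\beta/2>1/\nu$, it follows that
$$\mathrm E[s_I^{-2};I\text{ occupied}]\le\int_0^\infty2x^{-3}e^{-cn_Ix^{-\nu}}dx=Cn_I^{-2/\nu}\le\frac{C(J^d/n)^{2/\nu}}{W(z_I)} .$$
Independence, Jensen's inequality, (A.6), and (A.7) now give
$$\mathrm EE_1\le C(J^d/n)^{1/\nu}J^{-d/2}n\theta=C\theta\,n^{1-1/\nu}J^{d(1/\nu-1/2)}\le Cb.$$

By (A.8), a cube is empty with probability at most
$$e^{-cn_I}\le Cn_I^{-\beta/2}\le C(J^d/n)^{\beta/2}W(z_I)^{-1/2}.$$
By (A.6), $|a_I|\le2\|\Delta\|_*W(z_I)^{1/2}$. Since $n\theta\le bn^{1/\nu}$,
$$\mathrm EE_2\le CJ^{2d}(J^d/n)^{\beta/2}\,n\theta\to0 .$$

Finally, (A.5) gives $\mathrm E\int e^{|z|^2/4}\,d|\Delta|\le Cn\theta$. As $\beta>1$, we also have $|a_I|e^{|z_I|^2/4}\le2\|\Delta\|_*$. Hence $\mathrm EE_3\le CJ^{2d}\theta\to0$. Adding these bounds to the cost of Step (II) proves the theorem. □

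### A.4 Proof of Theorem 3.3

*Lower bounds.* Choose $b$ in Theorem 3.2 with $Cb<1-2\alpha$. If $w<br_n\|\phi_1\|_\infty/2$, the events $\{\|\widetilde m\|_\infty\le w\}$ and $\{\|\widetilde m-br_n\phi_1\|_\infty\le w\}$ are disjoint. They cannot both have probability at least $1-\alpha$ under their respective means. Thus $w_n^*\ge cr_n$.

The bound $w_n^*\ge w_n^{\rm lab}\ge c\rho_n$ is the classical one (Tsybakov 2009, Chapter 2). Reveal the labels and scores, and put $h=(\log n/n)^{1/5}$. Take $\lfloor1/h\rfloor$ disjoint smooth bumps of width $h$ and height $c_1h^2$. Their pairwise Kullback–Leibler divergences are at most $Cc_1^2nh^5=Cc_1^2\log n$. For small $c_1$, Fano's inequality gives an error probability above $1/2$.

*Upper bounds in (a).* All stochastic orders below are uniform over $\|m''\|_\infty\le L$. Put $\epsilon_n=n^{-(1-1/\nu)}$. Truncation at $n^{1/\nu}$ and (B2) give $\sum_iN_i^2=O_p(n^{2/\nu})$. Hence $\tau_n=O_p(\epsilon_n)$ and $\bar\xi=O_p(\epsilon_n)$. Since $\phi\in C^2$, Lemma A.4 with $h=(\log n/n)^{1/5}$ gives
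$$\widehat m=m+\langle\bar\xi,\phi\rangle+\delta_n,\qquad\|\delta_n\|_\infty=O_p(\rho_n). \tag{A.9}$$
This proves $w_n^*\le C(\rho_n+\epsilon_n)$. The same argument applied to the first measurement of each subject proves $w_n^{\rm lab}\le C\rho_n$.

*Upper bound in (b).* For $\nu\ge5/3$, part (a) suffices. Let $\nu<5/3$, so that $\rho_n/\epsilon_n$ is bounded by a negative power of $n$. We use the notation of Section 4.

We first bound the error in (4.2). The variable $\varepsilon_t+\mathrm iG$ has a rotation invariant law, so $\mathrm E\,\mathcal H_k\{v+\sigma(x)\varepsilon_t,x\}=v^k$. Given the sizes and scores, the variables $b_{k,u}(X_t)\mathcal H_k(e_t,X_t)$ are independent. By (4.1), their means are $\langle\xi_i-\bar\xi,u\rangle^k$.

Given the sizes and times, $e_t$ is centered normal with bounded variance. For $k\ge1$, the average of the variables above therefore differs from its conditional mean by at most $(Ck)^{k/2}n^{-1/2}$ in $L^2$. The term $k=0$ has no error, since $b_{0,u}=1$.

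Moreover, $\widehat e_t=e_t-\delta_n(X_t)$. When $\|\delta_n\|_\infty\le1$,
$$|\mathcal H_k(\widehat e_t,X_t)-\mathcal H_k(e_t,X_t)|\le\|\delta_n\|_\infty\,k\,\mathrm E_G\{|e_t|+1+\sigma(X_t)|G|\}^{k-1}.$$
The factor after $\|\delta_n\|_\infty$, multiplied by $|b_{k,u}(X_t)|$, has mean at most $(Ck)^{k/2}$.

Now $\sum_{k\ge1}J^k(Ck)^{k/2}/k!\le e^{C'J^2}$, and $|\widehat g_j(\omega)|\le CJ^{-d}\mathbf 1\{|\omega|\le J\}$. The series and integrals defining $T_j$ thus converge absolutely with probability tending to one, and
$$\max_j\Big|T_j-M^{-1}\sum_iN_ig_j(\xi_i-\bar\xi)\Big|=O_p(\rho_ne^{C'J^2}). \tag{A.10}$$

Put $q=J^d$ and $\Sigma_j=\sum_iN_ig_j(\xi_i)$. Since $g_j$ is odd in its first coordinate, $\Sigma_j$ has a symmetric law and $\mathrm E\nabla g_j(\xi_1)=\kappa_j\mathbf e_1$. Integration by parts gives, uniformly in $j$,
$$\kappa_j=2q^{-1}\{c_{j1}\mu_0(c_j)+O(J^{-1})\}\ge c/q.$$
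In particular, (4.3) has a unique root.

The first and second derivatives of $g_j$ are $O(J)$ and $O(J^2)$. Chebyshev's inequality, given the sizes, shows that
$$\max_j\Big|M^{-1}\sum_iN_i\nabla g_j(\xi_i)-\kappa_j\mathbf e_1\Big|=O_p(qJ\tau_n).$$
Let $\bar\xi_1$ be the first coordinate of $\bar\xi$. Taylor's formula and (A.10) yield
$$T_j=\Sigma_j/M-\kappa_j\bar\xi_1+R_j,\qquad\max_j|R_j|=O_p(\rho_ne^{C'J^2}+qJ^2\epsilon_n^2).$$
Choose $c_0$ so small that the last bound is $O_p(\epsilon_nn^{-c})$. Then
$$\max_jM|R_j|/s=o_p(q^{-1/2}). \tag{A.11}$$

It remains to study $\Phi(x)=\sum_j\arctan(\Sigma_j/s+x)$. Condition (B2) implies
$$\mathrm E\min(N_1^2y^2,N_1y)\le Cy^\nu,\qquad y\ge0. \tag{A.12}$$
Also $\mathrm E|g_j(\xi_1)|^\nu\le C/q$ and $ns^{-\nu}=q$. Split the symmetric summands of $\Sigma_j/s$ at absolute value one. Then (A.12) gives $\mathrm E|\Sigma_j|/s\le C$. By symmetry $\mathrm E\Phi(0)=0$, so for $0\le x\le1$,
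$$\mathrm E\Phi(x)=-\mathrm E\Phi(-x)\ge x\sum_j\mathrm E\frac1{1+(1+|\Sigma_j|/s)^2}\ge cqx. \tag{A.13}$$

Because $\psi$ is a Schwartz function, $\sum_j|g_j(z)|$ and $\sum_j|g_j(z)|^{1/2}$ are bounded uniformly in $z$ and $n$. Deleting subject $i$ therefore changes $\Phi(x)$ by at most
$$\sum_j\min\{\pi,N_i|g_j(\xi_i)|/s\}\le C\min\{N_i/s,(N_i/s)^{1/2}\}.$$
The Efron–Stein inequality and (A.12) give
$$\operatorname{var}\Phi(x)\le Cns^{-\nu}=Cq. \tag{A.14}$$

By (A.13) and (A.14), for each fixed $A>0$,
$$\mathrm P\{\Phi(-Aq^{-1/2})<0<\Phi(Aq^{-1/2})\}\ge1-C/A^2 .$$
The left side of (4.3) is increasing in $\theta$, and $M\kappa_j/s\ge cn/(qs)$. Together with (A.11), this shows that
$$\widehat\theta_1-\bar\xi_1=O_p(q^{1/2}s/n)=O_p\big(\epsilon_nJ^{-d(1/\nu-1/2)}\big)=O_p(r_n).$$
The other coordinates are treated in the same way. By (A.9), $\|\widetilde m-m\|_\infty=O_p(\rho_n+r_n)$. □

*Proof of Proposition 3.1.* The case $k=0$ is trivial. For $d=1$, it suffices that $|\phi_1|\ge c$ on some interval.

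For $d=2$, after exchanging the indices if necessary, there is a compact interval on which neither $\phi_1$ nor the Wronskian vanishes. The ratio $\phi_2/\phi_1$ maps it diffeomorphically onto an interval $I'$. By homogeneity,
$$\mathrm E\,P(\phi(X_{11}))^2\ge c^k\int_{I'}P(1,y)^2dy .$$
Expansion in Legendre polynomials bounds the sum of the absolute coefficients of $P(1,\cdot)$ by $C^k$ times its $L^2(I')$ norm. This sum is at least $\sup_{|u|=1}|P(u)|$, which proves (B3). □
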